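# Closedness, persistence and limit sets of solutions of parametric equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Bogdan and Kolumbán proved that the solution map of an equilibrium problem with Mosco convergent domains is closed, if the limit bifunction is topologically pseudomonotone and a comparison condition holds. We replace these two assumptions by one sign condition. Imposed at all feasible points, it is equivalent to closedness on all Mosco convergent subdomains. For equi-coercive families of convex problems of Brézis–Nirenberg–Stampacchia type, it then gives more than closedness: each clopen set of solutions has an integer index, which is conserved under perturbation. In locally convex spaces this is exact. The limit sets of such families are precisely the closed sets of solutions that meet every clopen set of nonzero index.

**Keywords** Equilibrium problems · Mosco convergence · Pseudomonotonicity · Fixed point index · Essential components

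**Mathematics Subject Classification (2020)** 49K40 · 47H11 · 49J40

## 1 Introduction

The data of an equilibrium problem are often known only approximately. One then wants to know whether limits of perturbed solutions are solutions, and which solutions arise as such limits. We study both questions when the bifunction and its domain vary together.

Throughout, $(X,\sigma)$ and $P$ are Hausdorff spaces, $\tau$ is a topology on $X$ stronger than $\sigma$, and $p_0\in P$ is fixed. Given nonempty sets $D_p\subset X$ and functions $f_p:X\times X\to\mathbb R$, the problem reads:

$(EP)_p$ Find $a\in D_p$ such that $f_p(a,b)\ge0$ for all $b\in D_p$.

Let $S(p)$ be its solution set. We are concerned with three properties:

(i) if $p_i\to p_0$, $a_i\in S(p_i)$ and $a_i\xrightarrow{\sigma}a$, then $a\in S(p_0)$ (*closedness*);

(ii) if $p_i\to p_0$ and $a_i\in S(p_i)$, then a subnet of $(a_i)$ $\sigma$-converges to a point of $S(p_0)$ (*generalized Hadamard well-posedness*);

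(iii) each neighborhood of a given set $H\subset S(p_0)$ meets $S(p)$ for all $p$ near $p_0$ (*persistence of $H$*).

Results on (i) go back to Mosco [16]. Bogdan and Kolumbán [2, Theorem 1] derived (i) from Mosco convergence of the domains, topological pseudomonotonicity of $f_{p_0}$, and the condition (**C**) recalled in Sect. 3. Further sufficient conditions appear in [3,4], for vector problems in [18], and for quasi-variational inequalities in [12]. Lopsided convergence [11] offers another approach. Property (i), however, does not tell which solutions survive a perturbation.

For fixed points, (iii) was studied by Kinoshita [14] and O'Neill [17]. O'Neill showed that the fixed point index decides persistence, and that the fixed points of a nearby map can be prescribed. Govindan, Laraki and Pahl [10] proved an analogue for finite games. Yu and Xiang [19] found persistent components for upper semi-continuous bifunctions on a fixed compact convex set, under uniform perturbations. For operators of monotone type in reflexive spaces, and for the associated variational inequalities, there are the degree theories of Browder [8] and of Kim and Väth [13]. The idea of using an index comes from these works. In our setting there is no operator and no norm, the domains move, and $f_p(\cdot,b)$ need not be $\sigma$-upper semi-continuous.

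The main results are Theorems 1 and 2. Theorem 1(a) is an elementary characterization of closedness by a sign condition (**T**), and it contains [2, Theorem 1]. Theorem 1(b) shows that, under convexity, semi-continuity and coercivity assumptions, (**T**) forces the conservation of an index, and hence (iii) for every clopen set of nonzero index. For this, (**T**) is imposed at all feasible points; Example 2 shows that the hypotheses of [2], which compare the bifunctions only at solutions, are not enough. Theorem 2 shows that in locally convex spaces the limit sets of such families obey no further restriction.

Section 2 constructs the index. Section 3 contains the main theorems and the examples. Section 4 treats Leray–Lions operators, and Sect. 5 treats constant domains. Rates of convergence are not considered.

## 2 Definitions and auxiliary results

**Definition 1** ([1,5]) A function $f:X\times X\to\mathbb R$ is *topologically pseudomonotone* if $a_i\xrightarrow{\sigma}a$ and $\liminf_i f(a_i,a)\ge0$ imply $\limsup_i f(a_i,b)\le f(a,b)$ for every $b\in X$.

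**Definition 2** ([2,16]) We write $D_p\xrightarrow{M}D_{p_0}$ if:

(a) $p_i\to p_0$, $a_i\in D_{p_i}$ and $a_i\xrightarrow{\sigma}a$ imply $a\in D_{p_0}$;

(b) for each $b\in D_{p_0}$ there are $r_p(b)\in D_p$ with $r_p(b)\xrightarrow{\tau}b$ as $p\to p_0$.

Mosco convergence of a net of sets is defined in the same way, with (a) required along all subnets.

We speak of the *convex setting* when $X$ is a real vector space, $\sigma$ and $\tau$ are vector topologies, and all domains are convex. Then $[a,b]$ and $[a,u,b]$ denote the convex hulls of the listed points. Outside the convex setting they denote $\{a,b\}$ and $\{a,u,b\}$.

The rest of this section is in the convex setting. A *polytope* is the convex hull of a nonempty finite set. Every Hausdorff vector topology induces the Euclidean topology on it. We write $(f,D)$ for a single problem and $S$ for its solution set.

**Definition 3** The problem $(f,D)$ is *regular* if $D$ is nonempty, convex and $\sigma$-closed, and:

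(R1) $f$ is upper semi-continuous on $Q\times Q$ for every polytope $Q\subset D$;

(R2) for each $a\in D$, $f(a,a)\ge0$ and $\{b\in D:f(a,b)<0\}$ is convex;

(R3) if $a_i\xrightarrow{\sigma}a$ in $D$, $b\in D$, and $f(a_i,\cdot)\ge0$ on $[a_i,a,b]$ for all $i$, then $f(a,b)\ge0$;

(R4) for some $e\in D$, the set $\{a\in D:f(a,e)\ge0\}$ lies in a compact subset of $(X,\sigma)$.

These are variants of the hypotheses of the existence theorem of Brézis, Nirenberg and Stampacchia [6]. Topological pseudomonotonicity implies (R3).

*Remark 1* Suppose that each $f(a,\cdot)$ is convex and each $f(\cdot,b)$ is upper semi-continuous on a compact set $K\subset D$. Then $f$ is upper semi-continuous on $K\times Q$ for every polytope $Q\subset D$. Indeed, the vertices of $Q$ give an upper bound $\beta$ for $f$ on $K\times Q$. If $b_i\to b$ in $Q$, then eventually $b_i=(1-t_i)b+t_ic_i$ with $c_i\in Q$ and $0\le t_i\to0$, since $Q$ coincides with a cone near $b$. Hence $f(a_i,b_i)\le(1-t_i)f(a_i,b)+t_i\beta$.

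We recall the properties of the fixed point index.

**Proposition 1** ([9, VII.5–6]) *Let $Q$ be a polytope, $U\subset Q$ relatively open, and $g:Q\to Q$ continuous with no fixed point on the relative boundary of $U$. There is an integer $I(g,Q,U)$ such that:*

*(a) $I(g,Q,Q)=1$ and $I(g,Q,\emptyset)=0$;*

*(b) if the fixed points in $U$ lie in disjoint open sets $U_1,\dots,U_m\subset U$, then $I(g,Q,U)=\sum_jI(g,Q,U_j)$;*

*(c) $I$ is invariant under homotopies with no fixed point on the relative boundary of $U$;*

*(d) if $g=Lk$, with continuous maps $k:Q\to\Delta$, $L:\Delta\to Q$ and a polytope $\Delta$, then $I(g,Q,U)=I(kL,\Delta,L^{-1}(U))$;*

*(e) if $Q\subset\mathbb R^n$ and $U$ is open in $\mathbb R^n$, then $I(g,Q,U)=\deg(\mathrm{id}-g,U,0)$.*

Fix a regular problem. For $a\in D$ put
$$N(a)=\{b\in D: f(a,c)<0\text{ for some }c\in[a,b]\}.$$
Then $a\in S$ if and only if $N(a)=\emptyset$, and for $u,b\in D$,
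$$N(a)\cap[u,b]=\emptyset\iff f(a,\cdot)\ge0\text{ on }[a,u,b].\tag{1}$$
A polytope $Q\subset D$ *tests* a set $M\subset X$ if $N(a)\cap Q\ne\emptyset$ for all $a\in D\cap M$. Larger polytopes in $D$ then test $M$ as well.

A vector topology $\rho\supset\sigma$ is *compatible* with $(f,D)$ if $a_i\xrightarrow{\sigma}a$ in $D$ and $f(a_i,a)\ge0$ for all $i$ imply $a_i\xrightarrow{\rho}a$. The choice $\rho=\sigma$ is always compatible, and only Sect. 4 uses another one.

**Lemma 1** *Let $(f,D)$ be regular and $\rho$ compatible.*

*(a) $N(a)$ is convex and $a\notin N(a)$. For every polytope $Q\subset D$, the set $\{(a,b)\in Q\times Q:b\in N(a)\}$ is relatively open.*

*(b) $S$ is compact for $\rho$, so $\rho$ and $\sigma$ agree on $S$. Every $\rho$-closed set $M$ disjoint from $S$ is tested by some polytope.*

*(c) Let $\phi:Y\to D$ and $L:\Delta\to D$ be affine maps on polytopes. Let $C\subset Y$ be closed, with $N(\phi y)\cap L(\Delta)\ne\emptyset$ for $y\in C$. Then there is a continuous $h:Y\to\Delta$ with $Lh(y)\in N(\phi y)$ for $y\in C$.*

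*Proof* (a) By (R2), $a\notin N(a)$. Let $b=\sum\lambda_jb_j$ be a convex combination of points of $N(a)$. Choose $c_j=a+t_j(b_j-a)$ with $t_j\in(0,1]$ and $f(a,c_j)<0$. Put $s=\sum\lambda_j/t_j\ge1$. Then $a+(b-a)/s$ is a convex combination of the $c_j$, so $b\in N(a)$ by (R2). Openness follows from (R1).

(b) By (R4) and (R3), a net in $S$ has a subnet $\sigma$-converging to a point of $S$. By compatibility this subnet converges for $\rho$.

Suppose that no polytope tests $M$. For each polytope $Q$ with $e\in Q\subset D$, choose $a_Q\in D\cap M$ with $N(a_Q)\cap Q=\emptyset$. Order the polytopes by inclusion. By (R4), a subnet $\sigma$-converges to some $a\in D$. For each $b\in D$ we eventually have $[a,b]\subset Q$. So (1) and (R3) give $a\in S$. Also $f(a_Q,a)\ge0$ eventually, so the subnet converges for $\rho$. Hence $a\in M\cap S$, a contradiction.

(c) This is the selection argument of [7]. Finitely many of the open sets $\{y:L\mu\in N(\phi y)\}$, $\mu\in\Delta$, cover $C$. Add the set $Y\setminus C$, labelled by an arbitrary $\mu$. Average the labels with a subordinate partition of unity, and use (a). □

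Let $E$ be *clopen*, that is, open and closed in $S$. A $\rho$-open set $U\subset X$ *isolates* $E$ if $U\cap S=\overline U\cap S=E$. Such a set exists, because $E$ and $S\setminus E$ are disjoint compact sets. By Lemma 1 there are a polytope $Q$ testing $\partial U$ and a continuous $g:Q\to Q$ with $g(a)\in N(a)$ on $Q\cap\partial U$. Define
$$\operatorname{ind}E=I(g,Q,U\cap Q).\tag{2}$$

**Lemma 2** *(a) The number (2) does not depend on $g$, $Q$, $U$ or $\rho$. It is finitely additive in $E$, with $\operatorname{ind}\emptyset=0$ and $\operatorname{ind}S=1$. In particular $S\neq\emptyset$.*

*(b) Let $U$ isolate $E$, let $Q$ test $\partial U$, and let $L$ map a polytope $\Delta$ affinely onto $Q$. If $h:\Delta\to\Delta$ is continuous and $Lh(\lambda)\in N(L\lambda)$ whenever $L\lambda\in\partial U$, then $\operatorname{ind}E=I(h,\Delta,L^{-1}(U))$.*

*Proof* (a) By Lemma 1(a), the linear homotopy between two choices of $g$ has no fixed point on $\partial U$.

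Any two polytopes in $D$ lie in a third, so it suffices to compare $Q$ with a polytope $Q'\supset Q$. Lemma 1(c) gives $k:Q'\to Q$ with $k(a)\in N(a)$ on $Q'\cap\partial U$. Proposition 1(d), applied to $k$ and the inclusion, shows that $Q$ and $Q'$ give the same number.

If $U$ and $U'$ isolate $E$, the closed set $M=\overline{U\cup U'}\setminus(U\cap U')$ misses $S$ and contains both boundaries. Take $Q$ testing $M$, and $g$ with $g(a)\in N(a)$ on $Q\cap M$. By Proposition 1(b), both numbers equal $I(g,Q,U\cap U'\cap Q)$. Any data $U,Q,g$ allowed for $\sigma$ are allowed for $\rho$, so $\rho$ is also irrelevant.

The choices $U=\emptyset$ and $U=X$ give the two stated values. For disjoint clopen sets $E_1,E_2$, take pairwise disjoint open neighborhoods $U_1,U_2,U_3$ of $E_1$, $E_2$ and the rest of $S$. Choose one pair $Q,g$ for $\partial U_1\cup\partial U_2$ and apply Proposition 1(b).

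(b) Lemma 1(c) gives $k:Q\to\Delta$ with $Lk(a)\in N(a)$ on $Q\cap\partial U$. Then $\operatorname{ind}E=I(kL,\Delta,L^{-1}(U))$ by Proposition 1(d). The homotopy $h_t=(1-t)kL+th$ satisfies $Lh_t(\lambda)\in N(L\lambda)$ on $L^{-1}(\partial U)$, so it has no fixed point there. □

The next lemma is a version of O'Neill's theorem [17]; see also [10]. We include a proof because the prescribed points may lie on the boundary.

**Lemma 3** *Let $Q$ be a polytope and $g:Q\to Q$ continuous. Let $W_1,\dots,W_m$ be disjoint, nonempty, connected, relatively open subsets of $Q$ whose union $W$ contains all fixed points of $g$. Let $Z\subset W$ be a finite set meeting each $W_j$ with $I(g,Q,W_j)\ne0$. Then some continuous $\tilde g:Q\to Q$ equals $g$ outside $W$ and has fixed point set $Z$.*

*Proof* The case of a single point is trivial, so assume that $Q\subset\mathbb R^n$, $n\ge1$, has an interior point $c$. Take a continuous $\chi:Q\to[0,1]$ with $\{\chi>0\}=W$. Put $g_1=(1-\chi)g+\chi c$ and $v=\mathrm{id}-g_1$. The zeros of $v$ lie in the sets $\Omega_j=W_j\cap\operatorname{int}Q$, which are connected because $Q$ is convex. By Proposition 1, $\deg(v,\Omega_j,0)=I(g,Q,W_j)$.

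Choose open balls $O_z$ centered at the points $z\in Z$, with disjoint closures. Take them so small that $Q\cap\overline O_z$ lies in $W$ and is the union of the segments $[z,x]$, $x\in Q\cap\partial O_z$.

We change $v$ on a compact subset of each $\Omega_j$. If the degree is zero we remove all zeros in $\Omega_j$; otherwise we move them into one ball $O_z$, $z\in Z\cap W_j$. For $n=1$ this is immediate from the signs of $v$ at the ends of the interval $\Omega_j$. For $n\ge2$, first make the zeros finite in number by smooth approximation and Sard's theorem. Then compose with a compactly supported homeomorphism of $\Omega_j$, so that the zeros lie inside a prescribed closed ball in $\Omega_j$. The boundary values, and hence the degree, are unchanged. If the degree is zero, Hopf's theorem extends the map from the sphere to this ball without zeros.

Call the resulting map $w$. It equals $v$ outside a compact set $C\subset\bigcup\Omega_j$. Take a continuous $s:Q\to(0,1]$, equal to $1$ outside $W$ and so small on $C$ that $g_2=\mathrm{id}-sw$ maps $C$ into $Q$. For $x\notin C$ we have $g_2(x)\in[x,g_1(x)]\subset Q$.

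Finally, let $\tilde g=g_2$ outside the balls $O_z$, and
$$\tilde g((1-t)z+tx)=(1-t)z+tg_2(x),\qquad x\in Q\cap\partial O_z,\ t\in[0,1].$$
Since $g_2(x)\ne x$ on these spheres, the only fixed point in $\overline O_z$ is $z$. □

## 3 Closedness and limit sets of the solution mapping

The comparison condition of [2] is the following.

(**C**) If $p_i\to p_0$, $a_i\in S(p_i)$, $b_i\in D_{p_i}$, $a_i\xrightarrow{\sigma}a$ and $b_i\xrightarrow{\tau}b\in D_{p_0}$, then
$$\liminf_i\big(f_{p_i}(a_i,b_i)-f_{p_0}(a_i,b)\big)\le0.$$

We use instead a condition that involves only signs.

(**T**) Let $p_i\to p_0$, $a_i,u_i,b_i\in D_{p_i}$ and $a,b\in D_{p_0}$, with $a_i\xrightarrow{\sigma}a$, $u_i\xrightarrow{\tau}a$ and $b_i\xrightarrow{\tau}b$. If $f_{p_i}(a_i,\cdot)\ge0$ on $[a_i,u_i,b_i]$ for all $i$, then $f_{p_0}(a,b)\ge0$.

We write $(\mathbf T)_S$ when this is required only for $a_i\in S(p_i)$. The argument of [2] gives the following.

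**Lemma 4** *Let $f_{p_0}$ be topologically pseudomonotone. Then* (**C**) *implies $(\mathbf T)_S$. If* (**C**) *holds with $a_i\in D_{p_i}$ in place of $a_i\in S(p_i)$, then* (**T**) *holds.*

*Proof* Since (**C**) applies to all subnets, its lower limit may be replaced by the upper limit. Applied to $u_i$ and to $b_i$, it gives $\liminf_if_{p_0}(a_i,a)\ge0$ and $\liminf_if_{p_0}(a_i,b)\ge0$. Definition 1 yields $f_{p_0}(a,b)\ge0$. □

The family is *hereditarily closed* if the following holds. Whenever $p_i\to p_0$ and sets $K_i\subset D_{p_i}$ Mosco converge to $K$, every $\sigma$-limit of solutions of $(f_{p_i},K_i)$ solves $(f_{p_0},K)$. In the convex setting only convex sets $K_i$ are considered.

**Definition 4** In the convex setting, a family is *admissible* if it satisfies (**T**) and:

(A1) each problem $(f_p,D_p)$ is regular;

(A2) Definition 2(b) holds;

(A3) there are $e_p\in D_p$ with $e_p\xrightarrow{\tau}e_{p_0}$ such that every net $a_i\in D_{p_i}$, with $p_i\to p_0$ and $f_{p_i}(a_i,e_{p_i})\ge0$, has a subnet $\sigma$-converging to a point of $D_{p_0}$.

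For instance, (A2) and (A3) hold if $D_p\xrightarrow{M}D_{p_0}$ and all domains lie in one compact subset of $(X,\sigma)$. We write $N_p$ and $\operatorname{ind}_p$ for the objects attached to $(f_p,D_p)$. From now on, topological terms refer to $\sigma$ unless stated otherwise.

**Theorem 1** *(a) Let $D_p\xrightarrow{M}D_{p_0}$. Then $S$ is closed at $p_0$ if and only if $(\mathbf T)_S$ holds. The family is hereditarily closed if and only if* (**T**) *holds.*

*(b) Let the family be admissible. Then $S$ has nonempty compact values and is closed and upper semi-continuous at $p_0$, and $(EP)_p$ is generalized Hadamard well-posed at $p_0$. Moreover, let $U\subset X$ be open with $\partial U\cap S(p_0)=\emptyset$. Then, for all $p$ near $p_0$, we have $\partial U\cap S(p)=\emptyset$ and*
$$\operatorname{ind}_p(S(p)\cap U)=\operatorname{ind}_{p_0}(S(p_0)\cap U).\tag{3}$$
*In particular, every clopen subset of $S(p_0)$ with nonzero index persists.*

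*Proof* (a) Assume (**T**). Let $a_i$ solve $(f_{p_i},K_i)$, where $K_i\xrightarrow{M}K$ and $a_i\to a$. Then $a\in K\subset D_{p_0}$. Given $b\in K$, choose $u_i,b_i\in K_i$ with $\tau$-limits $a,b$. Since $[a_i,u_i,b_i]\subset K_i$, we get $f_{p_0}(a,b)\ge0$. For $K_i=D_{p_i}$ this argument uses only $(\mathbf T)_S$.

Conversely, closedness clearly implies $(\mathbf T)_S$. For nets as in (**T**), the sets $K_i=[a_i,u_i,b_i]$ Mosco converge to $[a,b]$. In the convex setting this follows by passing to convergent subnets of barycentric coordinates. Since $a_i$ solves $(f_{p_i},K_i)$, hereditary closedness gives $f_{p_0}(a,b)\ge0$.

(b) The values of $S$ are nonempty and compact by Lemmas 1 and 2. By (A3), limits of solutions lie in $D_{p_0}$. Closedness then follows as in (a), and together with (A3) it gives well-posedness.

Fix the points $r_p(b)$ of Definition 2(b) so that $r_{p_0}(b)=b$ and $r_p(e_{p_0})=e_p$.

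*Step 1.* Let $M$ be closed and disjoint from $S(p_0)$. We claim that there are a finite set $B\subset D_{p_0}$ and a neighborhood $V$ of $p_0$ such that, for each $p\in V$, the polytope $Q_p=\operatorname{co}r_p(B)$ tests $M$ for $(f_p,D_p)$.

Suppose not. For each pair $i=(B,V)$ with $e_{p_0}\in B$, there are $p_i\in V$ and $a_i\in D_{p_i}\cap M$ with
$$N_{p_i}(a_i)\cap\operatorname{co}r_{p_i}(B)=\emptyset.$$
Direct the pairs by increasing $B$ and decreasing $V$. Then $p_i\to p_0$ and $f_{p_i}(a_i,e_{p_i})\ge0$. By (A3), a subnet converges to some $a\in D_{p_0}\cap M$.

Given $b\in D_{p_0}$, eventually $a,b\in B$. By (1), condition (**T**) applies with $u_i=r_{p_i}(a)$ and $b_i=r_{p_i}(b)$, so $f_{p_0}(a,b)\ge0$. Thus $a\in S(p_0)\cap M$, a contradiction.

The claim implies $S(p)\cap M=\emptyset$ for $p\in V$. This proves upper semi-continuity and the assertion about $\partial U$.

*Step 2.* Take $B$ from Step 1 for $M=\partial U$. Let $\Delta$ be the standard simplex in $\mathbb R^B$, and put $L_p\lambda=\sum_{b\in B}\lambda_b\,r_p(b)$. Then $L_p$ maps $\Delta$ onto $Q_p$, and
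$$p_i\to p_0,\ \lambda_i\to\lambda\ \Longrightarrow\ L_{p_i}\lambda_i\xrightarrow{\tau}L_{p_0}\lambda.\tag{4}$$
The set of $\lambda$ with $N_{p_0}(L_{p_0}\lambda)\cap Q_{p_0}\ne\emptyset$ is open in $\Delta$ and contains the compact set $L_{p_0}^{-1}(\partial U)$. So it contains the closure of a relatively open set $G\supset L_{p_0}^{-1}(\partial U)$. Lemma 1(c) gives a continuous $h:\Delta\to\Delta$ such that, for $p=p_0$,
$$L_ph(\lambda)\in N_p(L_p\lambda)\quad\text{for all }\lambda\in\overline G.\tag{5}$$

We show that the same map $h$ satisfies (5) for all $p$ near $p_0$. Otherwise (5) fails along nets $p_i\to p_0$ and $\lambda_i\to\lambda$ in $\overline G$. Fix $t\in[0,1]$ and put
$$a_i=u_i=L_{p_i}\lambda_i,\qquad b_i=(1-t)a_i+tL_{p_i}h(\lambda_i).$$
The failure of (5) gives $f_{p_i}(a_i,\cdot)\ge0$ on $[a_i,u_i,b_i]$. By (4) and (**T**),
$$f_{p_0}\big(L_{p_0}\lambda,\ (1-t)L_{p_0}\lambda+tL_{p_0}h(\lambda)\big)\ge0.$$
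As $t$ is arbitrary, this contradicts (5) for $p_0$.

*Step 3.* The map $L_{p_0}$ sends the compact set $\Delta\setminus G$ into $U\cup(X\setminus\overline U)$. By (4), for $p$ near $p_0$ and every $\lambda\in\Delta\setminus G$, the points $L_p\lambda$ and $L_{p_0}\lambda$ lie in the same one of these two open sets. Hence $L_p^{-1}(\partial U)\subset G$. By (5) and Lemma 2(b),
$$\operatorname{ind}_p(S(p)\cap U)=I(h,\Delta,L_p^{-1}(U)).$$
By (5), $h$ has no fixed point in $G$. So $L_p^{-1}(U)$ and $L_{p_0}^{-1}(U)$ contain the same fixed points of $h$. Proposition 1(b), applied to their intersection, gives (3).

Finally, every neighborhood of a clopen set contains an isolating set, and $\operatorname{ind}_p\emptyset=0$. This proves persistence. □

By Lemma 4, part (a) contains [2, Theorem 1]. By part (a), any closedness criterion that remains valid on Mosco convergent convex subdomains implies (**T**). Under (A1)–(A3) it therefore also yields (3).

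We turn to the converse. For a regular problem, call $F\subset S$ *full* if it is closed and meets every clopen set of nonzero index.

**Lemma 5** *Let $(f,D)$ be regular, $\rho$ a compatible locally convex topology, and $F$ full. Let $O$ be a $\rho$-open convex symmetric neighborhood of $0$, let $B\subset D$ be finite, and let $\varepsilon>0$. There is a regular problem $(f',Q)$, where $Q$ is a polytope and $B\subset Q\subset D$, such that:*

*(a) its solution set $Z$ is finite and $B\cap F\subset Z\subset F$;*

*(b) $f'(a,\cdot)=f(a,\cdot)$ on $Q$ for $a\in Q\setminus(S+2O)$;*

*(c) $f'\le\max\{f,\varepsilon\}$ on $Q\times Q$;*

*(d) if $f$ is convex in the second variable and vanishes on the diagonal, the same is true of $f'$, and $f'\ge f-\varepsilon$ on $Q\times Q$.*

*Proof* Choose a finite $Y\subset S$ with $S\subset W:=Y+O$. Join $y,y'\in Y$ by an edge if $y-y'\in2O$, and let $Y_1,\dots,Y_m$ be the components of this graph. The $\rho$-open sets $W_j=Y_j+O$ are disjoint, so $W_j$ isolates $S\cap W_j$.

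Let $Z$ consist of $B\cap F$ and of one point of $F\cap W_j$ for each $j$ with $\operatorname{ind}(S\cap W_j)\ne0$. Choose a polytope $Q\subset D$ that contains $B\cup Y\cup Z$ and tests $X\setminus W$. Each $Q\cap W_j$ is connected. Indeed, the sets $Q\cap(y+O)$ are convex, and those of two joined vertices share the point $(y+y')/2$.

Put $G=Q\cap W$. Take a continuous $g:Q\to Q$ with $g(a)\in N(a)$ outside $G$. By (2), $I(g,Q,Q\cap W_j)=\operatorname{ind}(S\cap W_j)$. Lemma 3 gives a map $\tilde g$, equal to $g$ outside $G$, with fixed point set $Z$.

Fix an inner product on the span of $Q$ and put
$$\ell(a,b)=\delta\,(a-\tilde g(a))\cdot(b-a),$$
with $\delta>0$ so small that $\ell\le\varepsilon$ on $Q\times Q$. Let $\psi=\max\{\ell,f-\varepsilon\}$ under the hypothesis of (d), and $\psi=\ell$ otherwise. Define
$$f'(a,b)=\begin{cases}\psi(a,b),&a\in G,\\ \max\{\psi(a,b),f(a,b)\},&a\in\overline G\setminus G,\\ f(a,b),&a\in Q\setminus\overline G.\end{cases}$$
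This is the maximum of $\psi$ on $\overline G\times Q$ and of $f$ on $(Q\setminus G)\times Q$, each extended by $-\infty$. So $f'$ is upper semi-continuous, which gives (R1) and (R3). Condition (R4) is trivial. Also $f'(a,a)\ge0$, and $\{b:f'(a,b)<0\}$ is an intersection of convex sets, so (R2) holds. Properties (c) and (d) follow from the formula, and (b) follows from $\overline G\subset S+2O$.

It remains to find the solutions.

- If $a\in Z$, then $f'(a,\cdot)\ge\ell(a,\cdot)=0$.
- If $a\in G\setminus Z$, then $\ell(a,c)<0$ for all $c\in[a,\tilde g(a)]\setminus\{a\}$. In case (d), also $f(a,c)<\varepsilon$ when $c$ is close to $a$. So $f'(a,c)<0$ for some $c$.
- If $a\in Q\setminus G$, then $\tilde g(a)\in N(a)$, so $f(a,c)<0$ for some $c\in[a,\tilde g(a)]\setminus\{a\}$. Then $\psi(a,c)<0$ too, and $f'(a,c)<0$.

Thus the solution set is $Z$. □

When $p_0$ is not isolated, the *limit set* of a family is
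$$\bigcap_V\ \overline{\bigcup_{p\in V\setminus\{p_0\}}S(p)},$$
where $V$ runs over the neighborhoods of $p_0$.

**Theorem 2** *In the convex setting, let $\sigma$ be locally convex. Let $(f,D)$ be regular, and suppose that the constant family $(f,D)$ satisfies* (**T**). *A set $F$ is the limit set of an admissible family with $(f_{p_0},D_{p_0})=(f,D)$, over some parameter space, if and only if $F$ is a full subset of $S$.*

*The family can be chosen so that $D_p\xrightarrow{M}D$, each point of $F$ belongs to $S(p)$ for all $p$ near $p_0$, and, for $p\ne p_0$, $D_p$ is a polytope and $S(p)$ is a finite subset of $F$.*

The assumption on the constant family is necessary for any admissible family to exist, as one sees by taking $p_i=p_0$ in (**T**).

*Proof* A limit set is closed, and it lies in $S$ by Theorem 1(b). Let $U$ isolate a clopen set $E$ of nonzero index. By (3), there are $a_p\in S(p)\cap U$ for $p$ near $p_0$. By (A3) they have a cluster point as $p\to p_0$, $p\ne p_0$. This point belongs to the limit set and to $\overline U\cap S=E$.

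Conversely, let $F$ be full and let $e$ be as in (R4). Let $\Lambda$ be the set of triples $p=(O,B,k)$, with $O$ and $B\ni e$ as in Lemma 5 for $\rho=\sigma$, and $k\in\mathbb N$. Direct $\Lambda$ by decreasing $O$ and increasing $B$ and $k$. Put $P=\Lambda\cup\{p_0\}$. The points of $\Lambda$ are isolated, and the tails of $\Lambda$, with $p_0$ added, form a base at $p_0$. This space is Hausdorff.

For $p\in\Lambda$, let $(f_p,D_p)$ be given by Lemma 5 with $\varepsilon=1/k$, and extend $f_p$ arbitrarily to $X\times X$. Each point of the closed set $D$ eventually belongs to $D_p\subset D$, so $D_p\xrightarrow{M}D$. Lemma 5(a) gives the assertions on $S(p)$ and shows that the limit set is $F$.

To check (**T**), take nets as in that condition. If $a\in S$, there is nothing to prove. Otherwise $(a+O)\cap(S+2O)=\emptyset$ for some $O$. By Lemma 5(b), eventually $f_{p_i}(a_i,\cdot)=f(a_i,\cdot)$ on $D_{p_i}$. So (**T**) for the constant family applies.

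To check (A3), put $e_p=e$ and let $f_{p_i}(a_i,e)\ge0$. If $f(a_i,e)\ge0$ along a subnet, use (R4). Otherwise, eventually $p_i=(O_i,B_i,k_i)\in\Lambda$ and $a_i\in S+2O_i$. Since $S$ is compact, a subnet converges to a point of $S$. □

*Remark 2* Suppose also that $D$ is compact and that $f$ is continuous on $D\times D$, convex in the second variable and zero on the diagonal. Then the constructed family satisfies $\sup_{D_p\times D_p}|f_p-f|\to0$. Indeed, given $\eta>0$, we have $f\ge-\eta$ on $(D\cap(S+2O))\times D$ for small $O$. Lemma 5 then gives $|f_p-f|\le\eta+1/k$. Uniform closeness is not asserted in general.

Call a closed set $H\subset S$ *essential* if it persists in every admissible family with limit problem $(f,D)$.

**Corollary 1** *Under the hypotheses of Theorem 2:*

*(a) $H$ is essential if and only if each neighborhood of $H$ contains a clopen set of nonzero index;*

*(b) some connected component of $S$ is essential;*

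*(c) the solution map of every admissible family with limit problem $(f,D)$ is continuous at $p_0$ if and only if each nonempty relatively open subset of $S$ contains a clopen set of nonzero index.*

*Proof* (a) Sufficiency follows from Theorem 1(b). If an open set $U\supset H$ contains no such clopen set, then $S\setminus U$ is full. Theorem 2 gives a family with $S(p)\cap U=\emptyset$ for $p\ne p_0$.

(b) In a compact Hausdorff space, each component has a base of clopen neighborhoods. If no component were essential, each would thus have a clopen neighborhood all of whose clopen subsets have index zero. Take a finite subcover and make it disjoint. Additivity gives $\operatorname{ind}S=0$, contrary to Lemma 2.

(c) Upper semi-continuity holds by Theorem 1(b). Lower semi-continuity means that every point of $S$ persists, so (a) applies. □

In the examples and in Sect. 4, $P=\mathbb N\cup\{\infty\}$ is the one-point compactification of $\mathbb N$ and $p_0=\infty$. The first example shows that Theorem 1 can apply when both (**C**) and pseudomonotonicity fail.

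*Example 1* Let $X=\ell^2$ with its weak and norm topologies, and let each $D_p$ be the closed unit ball. Let $(x^k)$ be the standard basis. Put
$$f_\infty(a,b)=(1+\|a\|^2)\langle x^1,b-a\rangle,\qquad f_n=2f_\infty.$$
The relation $f_p(a,b)\ge0$ is weakly closed and independent of $p$, and the family is admissible. For $k\ge2$ we have $f_\infty(x^k,0)=0$ and $f_\infty(x^k,x^1)=2>f_\infty(0,x^1)$. So $f_\infty$ is not topologically pseudomonotone. Condition (**C**) fails for $a_n=-x^1$ and $b_n=0$.

The second example shows that $(\mathbf T)_S$ cannot replace (**T**) in Theorem 1(b).

*Example 2* Let $X=\mathbb R$, $D_p=[-1,1]$, $f_\infty(a,b)=-a(b-a)$ and $f_n=-f_\infty$. Then $S(\infty)=\{-1,0,1\}$. The map $g(a)=\max\{-1,\min\{1,2a\}\}$ shows that the indices are $1,-1,1$. Since $S(n)=\{0\}$ and $f_p(0,\cdot)=0$, all hypotheses of [2, Theorem 1] hold, as do (A1)–(A3). Yet the solutions $\pm1$ are lost. In every admissible family with this limit problem, all three solutions persist.

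## 4 Parametric variational inequalities

Let $\Omega\subset\mathbb R^d$ be a bounded open set with Lipschitz boundary. Let $X=H^1(\Omega)$, with $\sigma$ the weak and $\tau$ the norm topology. Let the sets $D_p$ be nonempty, closed and convex, and let $D_n\to D_\infty$ in Mosco's original, sequential sense.

Write $\zeta=(\eta,\xi)\in\mathbb R\times\mathbb R^d$. Consider functions $v^p=(v_0^p,\hat v^p):\Omega\times\mathbb R^{1+d}\to\mathbb R\times\mathbb R^d$. We assume the following for a.e. $x$ and all values of the other arguments, with $k\in L^2(\Omega)$ and $c,c_1,c_2>0$ independent of $p$:

(P1) $v^p$ is measurable in $x$ and continuous in $\zeta$;

(P2) $|v^p(x,\zeta)|\le c(k(x)+|\zeta|)$;

(P3) $(\hat v^p(x,\eta,\xi)-\hat v^p(x,\eta,\xi'))\cdot(\xi-\xi')>0$ for $\xi\ne\xi'$;

(P4) $v^p(x,\zeta)\cdot\zeta\ge c_1|\zeta|^2-c_2$;

(P5) $v^n(x,\cdot)\to v^\infty(x,\cdot)$ locally uniformly.

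Define
$$\langle A_pa,b\rangle=\int_\Omega v^p(x,a,\nabla a)\cdot(b,\nabla b)\,dx,\qquad f_p(a,b)=\langle A_pa,b-a\rangle.$$
The operators $A_p:X\to X^*$ are continuous, and uniformly bounded on bounded sets.

In place of (P5), [2] assumes $|v^n-v^\infty|\le\alpha_n(|\zeta|+\tilde k(x))$ with $\alpha_n\to0$ and $\tilde k\in L^2(\Omega)$. That is strictly stronger: it excludes $v^n=(1+\chi_{\Omega_n})v^\infty$, where the balls $\Omega_n\subset\Omega$ shrink to a point.

The next lemma is the classical argument of Leray and Lions [15], with a parameter.

**Lemma 6** *If $p_n\to p$ in $P$, $a_n\rightharpoonup a$ and $\liminf_nf_{p_n}(a_n,a)\ge0$, then $a_n\to a$ and $A_{p_n}a_n\to A_pa$ in norm.*

*Proof* We may pass to subsequences. By Rellich's theorem, assume that $a_n\to a$ a.e., with a majorant in $L^2$. The contribution of $v_0^{p_n}$ to $f_{p_n}(a_n,a)$ then tends to zero. Also $\hat v^{p_n}(x,a_n,\nabla a)$ converges in $L^2$, by dominated convergence. Hence the nonnegative functions
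$$\delta_n=\big(\hat v^{p_n}(x,a_n,\nabla a_n)-\hat v^{p_n}(x,a_n,\nabla a)\big)\cdot\nabla(a_n-a)$$
satisfy $\int\delta_n=-f_{p_n}(a_n,a)+o(1)$, so they tend to zero in $L^1$. Assume that $\delta_n\to0$ a.e., with a majorant in $L^1$.

By (P2), (P4) and Young's inequality,
$$|\nabla a_n|^2\le C\,(\delta_n+1+k^2+a_n^2+|\nabla a|^2).$$
So $(\nabla a_n(x))$ is bounded for a.e. $x$. By (P5) and (P3), its only cluster point is $\nabla a(x)$. Dominated convergence gives both assertions. □

Distances below refer to the norm of $H^1(\Omega)$.

**Corollary 2** *Under the assumptions of this section the family is admissible, and $S(\infty)$ is nonempty and norm compact. Moreover:*

*(a) $\sup_{a\in S(n)}\operatorname{dist}(a,S(\infty))\to0$.*

*(b) If $H\subset S(\infty)$ is essential, there are $a_n\in S(n)$ with $\operatorname{dist}(a_n,H)\to0$. This applies to every clopen set of nonzero index, and to at least one component of $S(\infty)$, which can be chosen from the limit problem alone.*

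*(c) Let $F\subset S(\infty)$ be full. There are regular problems $(f_n',Q_n)$ on polytopes $Q_n\xrightarrow{M}D_\infty$ whose solution sets converge to $F$ in the Hausdorff distance. Each $f'_n$ is convex in the second variable and zero on the diagonal, and for some $\varepsilon_n\to0$,*
$$|f_n'(a,b)-f_\infty(a,b)|\le\varepsilon_n(1+\|b\|),\qquad a,b\in Q_n.$$

*Proof* By (P2) and (P4),
$$f_p(a,u)\le C(1+\|a\|)\|u\|-c_1\|a\|^2+c_2|\Omega|.$$
So $f_p(a,u)\ge0$ with $u$ bounded forces $a$ to be bounded, uniformly in $p$. This gives (R4). It also shows that the nets $(a_i)$ occurring in (R3), (A3), (**T**) and the definition of compatibility are eventually bounded. Bounded sets are weakly metrizable, so it suffices to consider sequences.

Now (A2) and (A3) follow from Mosco convergence, and (R1) and (R2) are clear. Lemma 6 gives (R3) and the compatibility of the norm topology. Norm compactness follows from Lemma 1.

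For sequences as in (**T**), the inequality $f_{p_n}(a_n,u_n)\ge0$ gives $\liminf_nf_{p_n}(a_n,a)\ge0$. By Lemma 6, $a_n\to a$ in norm and $f_\infty(a,b)=\lim_nf_{p_n}(a_n,b_n)\ge0$. Thus the family is admissible, and weakly convergent sequences of solutions converge in norm. Together with well-posedness this proves (a).

Let $U$ be a weakly open set isolating a clopen set $E$ of nonzero index. By (3), there are $a_n\in S(n)\cap U$ for large $n$. Each subsequence has a further subsequence converging in norm to a point of $E$, so $\operatorname{dist}(a_n,E)\to0$. The two topologies agree on $S(\infty)$. By Corollary 1(a), each norm neighborhood of an essential set therefore contains such a set $E$. With Corollary 1(b), this proves (b).

For (c), choose increasing finite sets $B_n\subset D_\infty$ whose union is dense in $D_\infty$ and contains a dense subset of $F$. Apply Lemma 5 with the norm topology, $B=B_n$, $\varepsilon=1/n$ and $O$ the open ball of radius $1/n$. The convergence of the domains and of the solution sets follows.

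Since $A_\infty$ is continuous and bounded and $S(\infty)$ is norm compact, there are $\omega_n\to0$ such that
$$|f_\infty(a,b)-f_\infty(s,b)|\le\omega_n(1+\|b\|)$$
whenever $s\in S(\infty)$ and $\|a-s\|\le2/n$. For such $a$ and all $b\in D_\infty$ we get $f_\infty(a,b)\ge-\omega_n(1+\|b\|)$. Lemma 5(b)–(d) gives the estimate with $\varepsilon_n=\omega_n+1/n$. □

The perturbations in (c) are bifunctions. We do not claim that they come from differential operators.

## 5 The case of constant domains

Suppose, in the convex setting, that $D_p=D$ for all $p$. Then (**T**) may be relaxed to a condition in which $\tau$ plays no role:

(**T**′) Condition (**T**) holds for those nets whose terms $u_i$ and $b_i$ all lie in one polytope in $D$.

**Theorem 3** *Let $D_p=D$ and let each problem be regular. Assume* (**T**′), *and* (A3) *with $e_p$ independent of $p$. Then all conclusions of Theorem 1(b) hold.*

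*Proof* Take $r_p(b)=b$ in the proof of Theorem 1(b). The proof of closedness and Step 1 use (**T**) only with constant $u_i$ and $b_i$. Step 2 uses it only with $u_i,b_i\in Q_{p_0}$. □

### 5.1 Application to Ky Fan points

Let $D$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $P$ be the set of bounded functions $f$ on $D\times D$ that are upper semi-continuous in the first variable, convex in the second, and nonnegative on the diagonal. Give $P$ the uniform distance.

**Corollary 3** *The conclusions of Theorem 1(b) hold at every $f\in P$, and some connected component of $S(f)$ persists.*

*Proof* By Remark 1, each $f\in P$ is upper semi-continuous on $D\times Q$ for every polytope $Q\subset D$. So each problem is regular, and uniform convergence gives (**T**′). Compactness gives (A3), and Theorem 3 applies. The covering argument of Corollary 1(b) yields a component each of whose neighborhoods contains a clopen set of nonzero index. This component persists by (3). □

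The existence of a persistent component recovers the result of Yu and Xiang [19]. Formula (3) adds a criterion for finding one.
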